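# Existence of Lexicographic Supermartingales for Real-Valued Programs Is $\Sigma^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kura and Unno recently arranged supermartingale certificates for almost-sure $\omega$-regular properties into a hierarchy. They characterised generalised Streett supermartingales by positive recurrence and distribution-valued ones by null recurrence, and placed their lexicographic certificates strictly in between. We show that the lexicographic certificates have no characterisation of this kind. We consider programs over real variables with polynomial tests and updates, finite-support distributions and no nondeterminism, and certificates that are Borel functions of the program state. Deciding whether a lexicographic or progress-measure supermartingale exists is $\Sigma^1_2$-complete. The same problem for the other certificates in the hierarchy is $\Pi^1_1$-complete, as is deciding the $\omega$-regular property itself. The lower bound holds for almost surely terminating affine programs in which only one variable needs non-integer values, and it separates two components from any finite number. We also give a three-variable affine loop that has a two-dimensional certificate for each initial distribution, but no Borel certificate of any dimension that covers all initial states.

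## 1 Introduction

### 1.1 Background and Motivation

A supermartingale certificate proves a property of a probabilistic program through inequalities about a single step of execution. Kura and Unno [13] compared the power of such certificates for almost-sure satisfaction of $\omega$-regular properties. Writing each certificate for the class of problems it verifies, they proved

$$\text{SSM}\ \subsetneq\ \text{GSSM}\ \subsetneq\ \text{LexGSSM}=\text{LexPMSM}\ \subsetneq\ \text{DVSSM}.$$

Here SSMs are Streett supermartingales [2], GSSMs are their generalised version, and DVSSMs are distribution-valued. LexGSSMs and LexPMSMs are lexicographic extensions of GSSMs and of progress-measure supermartingales (PMSMs). For termination they reduce to lexicographic ranking supermartingales (LexRSMs) [3].

Two of these classes are known exactly. A GSSM exists if and only if the Markov chain is positively recurrent from every state, and a DVSSM exists if and only if it is null recurrent from every state. Both conditions can be checked one state at a time, without mentioning certificates.

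**Limitations of existing work.** No such description is given in [13] for the lexicographic certificates, although these are the ones that its tool synthesises. Moreover, the synthesis algorithm is relatively complete only for certificates that use one fixed lexicographic level in each region of the state space. Whether this loses generality is left open. Two questions arise:

1. Is there a recurrence condition between positive and null recurrence that characterises LexGSSMs?
2. Can every lexicographic certificate be found by dividing the state space into suitable definable regions?

### 1.2 Our Contributions

We answer both questions negatively for programs with real variables. Table 1 summarises the results. As in [13], certificates are measurable functions of the state of the given program.

| Certificate | State-by-state characterisation | Existence problem |
|---|---|---|
| DVSSM | null recurrence [13] | $\Pi^1_1$-complete |
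| LexGSSM, LexPMSM, PMSM | none (Corollary 3.5) | $\Sigma^1_2$-complete |
| GSSM | positive recurrence [13] | $\Pi^1_1$-complete |

*Table 1. Existence of Borel certificates for the programs of Section 2.1. The problem for SSMs is also $\Pi^1_1$-complete.*

**Ideas behind the example.** Consider the following program $P_0$, where $w\pm1$ denotes a fair choice.

```
while (w > 0) {
    while (0 < x ≤ 1) { x := 2x; t := t + 1 };
    x := x - 1;
    w := w ± 1
}
```

It runs a symmetric random walk while reading the binary digits of $x$. The walk alone has no lexicographic certificate [13, Example 4.12]. For fixed initial values, however, $t$ tells us how many steps the walk has made, and a certificate can use this as a clock.

A certificate for all initial values must read the clock from $t$ and the unread digits alone. The Galvin–Prikry theorem shows that no Borel function can do so. On suitable inputs, the levels of the certificate depend essentially only on $w$, and the obstruction for the plain walk returns.

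**Ideas behind the lower bound.** The clock becomes readable if we know a function that the input sequence fails to dominate. We make the program check its input, so that finding such functions amounts to solving a family of search problems in a Borel way. A diagonal argument then encodes any $\Sigma^1_2$ statement. This strategy comes from Borel combinatorics [18], and Section 6 details what we take from that field.

Our contributions are as follows.

- The program $P_0$ has a two-dimensional LexRSM for each initial distribution, but no Borel LexRSM for all initial states together (Theorem 3.4).
- Existence of a LexGSSM, LexPMSM or PMSM is $\Sigma^1_2$-complete, already for termination of affine programs (Theorem 4.2). Hence no $\Pi^1_2$ condition characterises it (Corollary 5.1).
- Some affine programs have a two-dimensional LexRSM, but none whose levels are hyperarithmetical. We determine how complex the levels may have to be (Corollary 5.2).

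## 2 Preliminaries

### 2.1 Programs and Certificates

A *program* has a finite set $L$ of locations and finitely many real variables. Each location is terminal (with a self-loop), performs a test, or chooses among finitely many assignments with rational probabilities. Assignments are polynomial, tests are Boolean combinations of polynomial inequalities, and all coefficients are rational. The program is *affine* if all polynomials have degree at most one.

A program induces a Markov chain on the set $S$ of pairs of a location and a valuation. We write $H$ for the set of terminal states and $\mathbb Xr(s)$ for the expected value of $r$ one step after $s$. An *invariant* is a Borel set closed under successors. A certificate *on* an invariant is a certificate for the restricted chain. If no invariant is named, we mean $S$.

An acceptance condition is a Streett pair $(A,B)$ or a priority function $p\colon S\to\{1,\dots,d\}$, specified by tests at each location. For vectors $a,b$, write $a\succ_{[l]}b$ if $a_l\ge b_l+1$ and $a_i\ge b_i$ for all $i<l$. Write $a\succ b$ if this holds for some $l$, and $a\succeq b$ if $a\succ b$ or $a\ge b$ componentwise.

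We recall the certificates of [13]. Each is a finite, non-negative Borel function $r$.

- An *SSM* satisfies $\mathbb Xr\le r-\epsilon\chi_{A\setminus B}+M\chi_B$ for some constants $\epsilon,M>0$.
- A *GSSM* satisfies $\mathbb Xr\le r-\chi_{A\setminus B}$ outside $B$.
- A *LexGSSM* of dimension $m$ takes values in $[0,\infty)^m$. It satisfies $r\succ\mathbb Xr$ on $A\setminus B$ and $r\succeq\mathbb Xr$ outside $A\cup B$.
- A *PMSM* has $d$ components. At a state $s$, the first $p(s)$ components of $r(s)$ and $\mathbb Xr(s)$ are related by $\succ$ if $p(s)$ is odd and by $\succeq$ if it is even.
- A *LexPMSM* has $d$ blocks of components. It imposes the same condition on the concatenation of the first $p(s)$ blocks [13, Lemma 5.8].

Let $\mathrm{step}$ be the number of visits to $A$ before the first visit to $B$. A GSSM exists if and only if $\mathbb E_s[\mathrm{step}]<\infty$ for all $s$ [13, Theorem 3.6]. A DVSSM exists if and only if $\mathbb P_s[\mathrm{step}<\infty]=1$ for all $s$, which is equivalent to almost-sure satisfaction from every state [13, Lemma 3.3 and Corollary 4.5]. We need nothing else about DVSSMs.

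*Termination* is expressed by the pair $(S\setminus H,H)$, or by priority $3$ outside $H$ and $2$ on $H$. A *LexRSM* is a LexGSSM for termination.

**Lemma 2.1.** For termination, a two-dimensional LexRSM yields a PMSM, a LexPMSM and a LexGSSM of each dimension $m\ge2$. Each of these yields a LexRSM.

*Proof.* For the first claim, append zero components, and note that $\mathbb Xr=r$ on $H$. For the second, concatenate the blocks. All of them are compared strictly at non-terminal states. ∎

### 2.2 Standard Facts

Let $\Omega$ be the set of strictly increasing sequences of natural numbers, identified with the infinite subsets of $\mathbb N$. The *shift* $\sigma$ deletes the first term. We compare sequences pointwise, write $\xi|m$ for the first $m$ terms of $\xi$, and write $\sqsubseteq$ for the prefix relation.

**Fact 2.2 (Galvin–Prikry [7]).** Let $K\subseteq\mathbb N$ be infinite and let $c$ be a Borel map from $\Omega$ to a finite set. There is an infinite $K'\subseteq K$ such that $c$ is constant on the infinite subsets of $K'$.

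**Fact 2.3 ([5, Chapters III and XIV]).** For the symmetric random walk:

1. Starting at an integer $W+1$, the expected number of visits to any integer $v>W$ before reaching $W$ is $2$.
2. Starting at a real $w$, the first $j\ge1$ positions are all positive with probability at most $C_w/\sqrt j$, where $C_w$ depends only on $w$.

A relation is $\Pi^1_1$ if it has the form "for every real, an arithmetical condition holds". It is $\Sigma^1_2$ if it has the form "for some real, a $\Pi^1_1$ condition holds". The complementary classes are $\Sigma^1_1$ and $\Pi^1_2$, and $\Delta^1_2=\Sigma^1_2\cap\Pi^1_2$. These classes are closed under number quantifiers. No real parameters are allowed unless stated, and completeness refers to computable many-one reductions. The next two facts can be found in [17].

**Fact 2.4 (Borel codes).** For a recursively presented Polish space, there is a $\Pi^1_1$ set $C\subseteq\mathbb N^{\mathbb N}$ and a surjection $z\mapsto B_z$ from $C$ onto the Borel sets such that "$z\in C$ and $s\in B_z$" and "$z\in C$ and $s\notin B_z$" are both $\Pi^1_1$. A set is *hyperarithmetical in* a real $a$ exactly when it has a code computable from $a$.

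A *tree* is a non-empty prefix-closed set of finite sequences of natural numbers. It is *well-founded* if it has no infinite branch.

**Fact 2.5 (Kleene normal form).** There are trees $T(d,e,z)$, for $d,e\in\mathbb N$ and $z\in\mathbb N^{\mathbb N}$, with the following properties. Membership of a sequence $\tau$ of length $m$ is primitive recursive in $d,e,\tau$ and $z|m$. Every $\Pi^1_1$ subset of $\mathbb N\times\mathbb N^{\mathbb N}$ equals $\{(e,z): T(d,e,z)\text{ is well-founded}\}$ for some $d$.

## 3 Lexicographic Certificates Are Not Determined State by State

We first express LexRSMs in terms of their levels. We then prove one non-existence criterion and one existence criterion, and apply both to $P_0$.

### 3.1 Level Functions

A *level function* of a LexRSM $r$ is a Borel map $\lambda$ such that $r(s)\succ_{[\lambda(s)]}\mathbb Xr(s)$ at every non-terminal state $s$. One always exists: take the least possible level.

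Given any Borel map $\lambda$ from non-terminal states to $\{1,\dots,m\}$, let $\tau_l$ be the first time the run $s_0s_1\dots$ is in $H$ or at a state of level below $l$. Put

$$G_l(s)=\mathbb E_s\big[\#\{i<\tau_l:\lambda(s_i)=l\}\big].$$

The next lemma combines the completeness of GSSMs with the decomposition of lexicographic certificates in [19, Theorem 6.7]. We include the short proof.

**Lemma 3.1.** On any invariant, $\lambda$ is a level function of an $m$-dimensional LexRSM if and only if $G_1,\dots,G_m$ are finite everywhere.

*Proof.* Let $r$ be such a LexRSM. At non-terminal states with $\lambda(s)\ge l$ we have $\mathbb Xr_l(s)\le r_l(s)-[\lambda(s)=l]$. Induction on $N$ gives

$$\mathbb E_s[r_l(s_{N\wedge\tau_l})]+\mathbb E_s\big[\#\{i<N\wedge\tau_l:\lambda(s_i)=l\}\big]\le r_l(s).$$

Hence $G_l\le r_l$. Conversely, $G_l$ is Borel and satisfies $G_l(s)=[\lambda(s)=l]+\mathbb XG_l(s)$ at those same states. If all $G_l$ are finite, then $(G_1,\dots,G_m)$ is the required LexRSM. ∎

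### 3.2 Walk Programs

A *walk program* has the form

```
while (w > 0) { D; w := w ± 1 }
```

Here $D$ is deterministic affine code that does not mention $w$. We require that, from every location of $D$ and every valuation, execution either leaves $D$ or halts the program after finitely many steps. By Fact 2.3, every walk program terminates almost surely from every state.

Let $Y$ be the set of valuations of the variables other than $w$. The code $D$ induces a partial Borel map $\theta$ on $Y$, undefined where $D$ halts the program. We write $\langle w,y\rangle$ for a state at the loop head.

For $w>0$ and $y\in\operatorname{dom}\theta$, the *round* from $\langle w,y\rangle$ is the finite list of states from $\langle w,y\rangle$ up to and including the random assignment. This list does not depend on the outcome of the coin. It is followed by $\langle w\pm1,\theta y\rangle$.

**Lemma 3.2 (non-existence).** Suppose that a Borel map $\varphi\colon\Omega\to\operatorname{dom}\theta$ satisfies $\theta\circ\varphi=\varphi\circ\sigma$. If an invariant contains $\langle w,\varphi(\xi)\rangle$ for all integers $w\ge1$ and all $\xi\in\Omega$, then there is no LexRSM on it.

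*Proof.* Suppose that there is one, with level function $\lambda$. Let $c_w(\xi)$ be the least level in the round from $\langle w,\varphi(\xi)\rangle$. Each $c_w$ is Borel and has finite range. By Fact 2.2 there are infinite sets $K_1\supseteq K_2\supseteq\cdots$ such that $c_w$ takes a constant value $c(w)$ on the infinite subsets of $K_w$.

Let $l$ be the least value that $c$ takes infinitely often. Choose an integer $W\ge0$ with $c(w)\ge l$ for all $w>W$. Then choose $\xi\in\Omega$ with $\xi(j)\in K_{W+1+j}$ for all $j$.

Start from $s=\langle W+1,\varphi(\xi)\rangle$ and follow the run until the walk reaches $W$. After $j$ rounds the state is $\langle w_j,\varphi(\sigma^j\xi)\rangle$, where $w_j\le W+1+j$. As long as $w_j>W$, we have

$$\sigma^j\xi\subseteq K_{W+1+j}\subseteq K_{w_j},$$

so the least level in the next round is $c(w_j)\ge l$. Thus all these rounds take place before $\tau_l$, and each one with $c(w_j)=l$ contains a state of level $l$. By Fact 2.3(1),

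$$G_l(s)\ \ge\ 2\cdot\#\{v>W:c(v)=l\}\ =\ \infty.$$

This contradicts Lemma 3.1. ∎

**Lemma 3.3 (existence).** Let $Z\subseteq\operatorname{dom}\theta$ be Borel with $\theta(Z)\subseteq Z$. Suppose that Borel maps $y\mapsto\psi_y$ and $y\mapsto f_y$ from $Z$ to $\Omega$ satisfy

$$\psi_{\theta y}=\sigma\psi_y,\qquad f_{\theta y}=f_y,\qquad \psi_y\not\ge f_y\qquad(y\in Z).$$

Then there is a two-dimensional LexRSM on an invariant containing all $\langle w,y\rangle$ with $y\in Z$. If every $\theta$-orbit enters $Z$ or leaves $\operatorname{dom}\theta$, there is one on all of $S$.

*Proof.* For $y\in Z$ put $a_k=f_y(4^{k+1})$. This increasing sequence is constant along the orbit of $y$. Call $y$ *$k$-marked* if

$$\psi_y(0)<a_k\le\psi_y(1)\qquad\text{and}\qquad\psi_y(4^k)<a_{k+1}.$$

Call $y$ *marked* if it is $k$-marked for some $k$. The marked valuations form a Borel set.

*Step 1: every orbit in $Z$ contains a marked valuation.* Let $\xi=\psi_y$ and choose $K$ with $a_K>\xi(0)$. Suppose that, for some $k\ge K$, the interval $[a_k,a_{k+1})$ contains at least $4^k$ terms of $\xi$. If $j$ is the last index with $\xi(j)<a_k$, then $\theta^jy$ is $k$-marked.

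Otherwise, let $\eta=\sigma^j\xi$ be the tail consisting of the terms that are at least $a_K$. For each $k\ge K$, fewer than $4^k$ terms of $\eta$ lie below $a_k$. So for $4^k\le i<4^{k+1}$ with $k\ge K$ we have $\eta(i)\ge a_k\ge f_y(i)$. For $i<4^K$ we have $\eta(i)\ge a_K\ge f_y(i)$. Hence $\psi_{\theta^jy}=\eta\ge f_{\theta^jy}$, contrary to the hypothesis.

*Step 2: marks are sparse.* Let $\theta^jy$ be $k$-marked and $\theta^{j'}y$ be $k'$-marked, with $j<j'$. Then $a_k\le\xi(j+1)\le\xi(j')<a_{k'}$, so $k'>k$. Consequently

$$\xi(j+4^k)<a_{k+1}\le a_{k'}\le\xi(j'+1),$$

so $j'\ge j+4^k$. If $j_0<j_1<\cdots$ are the marked times along an orbit, it follows that $j_{i+1}\ge4^i$.

*Step 3: the certificate.* Call $y\in Y$ *good* if its orbit enters $Z$ or leaves $\operatorname{dom}\theta$. Let $I$ consist of the terminal states, the loop-head states with a good valuation, and the states in the body from which execution halts or returns to the loop head with a good valuation. This is an invariant, and it equals $S$ if every valuation is good.

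Give level $1$ to the loop-head states with a marked valuation, and level $2$ to all other non-terminal states of $I$. Until termination, the locations and the values in $Y$ evolve deterministically. By Step 1, the time from $s\in I$ to a terminal or level-$1$ state is therefore bounded by a number depending only on $s$. So $G_2$ is finite.

By Step 2 and Fact 2.3(2),

$$G_1(\langle w,y\rangle)\le1+\sum_{i\ge0}C_w2^{-i}<\infty.$$

At a state in the body, $G_1$ is zero or the average of two such values. Lemma 3.1 now applies. ∎

### 3.3 The Example

Every $x\in(0,1]$ has a unique expansion

$$x=[k_1,k_2,\dots]=\sum_{j\ge1}2^{-(k_1+\dots+k_j)}$$

with positive integers $k_j$, which are Borel functions of $x$. The inner loop of $P_0$ doubles $x$ exactly $k_1$ times. The subtraction then leaves $[k_2,k_3,\dots]$.

The *initial states* of $P_0$ are the loop-head states with an integer $w\ge1$, $t\in\mathbb N$ and $x\in(0,1]$.

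**Theorem 3.4.** The program $P_0$ terminates almost surely from every state, and the following hold.

1. For every probability distribution $\mu$ on its initial states, there is a two-dimensional LexRSM on an invariant of $\mu$-measure $1$.
2. There is no LexRSM, of any dimension, on any invariant containing all initial states.

*Proof.* $P_0$ is a walk program. Define $\varphi(\xi)=(t,x)$ by

$$t=\xi(0),\qquad x=[\xi(1)-\xi(0),\ \xi(2)-\xi(1),\ \dots].$$

This is a Borel isomorphism from $\Omega$ onto $\mathbb N\times(0,1]$, and $\theta\circ\varphi=\varphi\circ\sigma$. Lemma 3.2 gives (2).

For (1), regard $\xi=\varphi^{-1}(t,x)$ as a random variable under $\mu$. Choose $f\in\Omega$ with $\mu[\xi(2i)\ge f(i)]\le2^{-i}$ for all $i$. By the Borel–Cantelli lemma, almost surely $\xi(2i)<f(i)$ for all large $i$. In that case, for each $j$, we have $\xi(j+i)<f(i)$ for large $i$. So the set

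$$Z=\varphi\big(\{\xi:\sigma^j\xi\not\ge f\text{ for all }j\}\big)$$

has probability $1$. Apply Lemma 3.3 with $\psi=\varphi^{-1}$ and $f_y=f$. ∎

Call a condition on a chain, its acceptance condition and a state $s$ *local* if it depends only on the part reachable from $s$. Positive and null recurrence are local.

**Corollary 3.5.** There is no local condition such that a finitely branching Borel chain has a LexGSSM exactly when all its states satisfy the condition. The same holds for PMSMs and LexPMSMs.

*Proof.* Let $J$ be the set of states of $P_0$ reachable from initial states. It is a countable union of semialgebraic sets, hence an invariant. Apply Theorem 3.4(1) to Dirac distributions. It follows that, for each $s\in J$, the chain reachable from $s$ has a two-dimensional LexRSM. By Lemma 2.1, the supposed condition holds at every $s\in J$. The chain on $J$ would then have a certificate, contradicting Theorem 3.4(2) and Lemma 2.1. ∎

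**Remark 3.6.** Measurability matters here. Using the axiom of choice, pick one sequence $\eta$ from each class of sequences having a common tail, and use $f(i)=\eta(2i)+1$ on that class. The proof of Lemma 3.3 then gives a non-measurable function that satisfies the LexRSM inequalities on $J$.

## 4 The Complexity of Certificate Existence

An instance of the existence problem is a program together with an acceptance condition. We begin with the non-lexicographic certificates, for comparison.

**Proposition 4.1.** Existence of an SSM, of a GSSM and of a DVSSM are each $\Pi^1_1$-complete. So is almost-sure satisfaction of a Streett pair from every state.

**Theorem 4.2.** Existence of a LexGSSM, of a LexGSSM of any fixed dimension $m\ge2$, of a PMSM and of a LexPMSM are each $\Sigma^1_2$-complete.

More precisely, let $E\subseteq\mathbb N$ be $\Sigma^1_2$. From $e$ one can compute an affine program $P_e$, with a distinguished variable $x$, such that:

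1. $P_e$ terminates almost surely from every state.
2. If $e\in E$, then $P_e$ has a two-dimensional LexRSM on $S$.
3. If $e\notin E$, then $P_e$ has no LexRSM of any dimension, even on the invariant $S_{\mathrm{int}}$ where all variables other than $x$ are integers.

By Lemma 2.1, statements (2) and (3) imply all the hardness claims. The rest of this section proves the two results.

### 4.1 Upper Bounds

Apply Fact 2.4 to a countable disjoint union of Euclidean spaces, which accommodates the states of all programs together with rational and integer indices. A code for a candidate certificate consists of its dimensions and a Borel code $z$. It describes the components

$$r_i(s)=\sup\big(\{0\}\cup\{q\in\mathbb Q:(i,q,s)\in B_z\}\big).$$

Every Borel certificate has such a code.

A state has finitely many successors, obtained by polynomial tests and updates. Finiteness of $r$ and the required inequalities at $s$ can thus be expressed using number quantifiers, arithmetical conditions on $s$, and positive and negative membership statements about $B_z$. Quantifying over $s$ and using Fact 2.4, we obtain:

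$$\text{“the given real codes a certificate for the given program” is }\Pi^1_1.\tag{$*$}$$

This holds for LexGSSMs, PMSMs and LexPMSMs, and also for certificates on $S_{\mathrm{int}}$. Their existence problems are therefore $\Sigma^1_2$.

For Proposition 4.1, the conditions $\mathbb E_s[\mathrm{step}]<\infty$ and $\mathbb P_s[\mathrm{step}<\infty]=1$ are arithmetical in $s$, since they concern limits over finite execution trees. Quantifying over $s$ gives $\Pi^1_1$.

For SSMs, rescale so that $\epsilon=1$ and round $M$ up to an integer. An SSM is then a finite prefixed point of the monotone, $\omega$-continuous operator

$$\Phi_M(r)=\max(0,\ \mathbb Xr+\chi_{A\setminus B}-M\chi_B).$$

So one exists exactly when, for some $M$, we have $\sup_n\Phi_M^n(0)(s)<\infty$ for all $s$. This is again $\Pi^1_1$.

### 4.2 Programs That Check Paths

Let $R$ be a primitive recursive binary relation on the positive integers. An *$R$-path* is an infinite sequence in which consecutive terms are related by $R$. Let $D_R$ be the following code.

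```
if not (0 < x ≤ 1) halt;
k := 0;
while (0 < x ≤ 1) { x := 2x; k := k + 1 };
x := x - 1;
if not R(n, k) halt;
n := k;
set k and all auxiliary variables to 0
```

The test of $R$ is implemented by a LOOP program [16], which initialises and modifies only auxiliary variables. Each of its bounded loops is translated as `c := v; while (c ≥ 1) { c := c - 1; ... }` with a private counter `c`. The result is affine. It finishes from every location and every real valuation, and it is correct when $n$ and $k$ are positive integers.

Call a valuation *clean* if $n$ is a positive integer, $x\in(0,1]$, and all other variables of $D_R$ are zero. Every completed execution of $D_R$ produces a clean valuation. We identify a clean valuation having $x=[k_1,k_2,\dots]$ with the sequence $(n,k_1,k_2,\dots)$.

Under this identification, $\theta$ deletes the first term if $R(n,k_1)$ holds and is undefined otherwise. Hence every $\theta$-orbit either leaves $\operatorname{dom}\theta$ or enters the Borel set $Z_R$ of $R$-paths.

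*Proof of hardness in Proposition 4.1.* Given a primitive recursive tree, code its nodes by positive integers and let $R$ be its parent–child relation. The deterministic program `while (true) { D_R }` terminates from every state exactly when the tree is well-founded. In that case the number of remaining steps is an SSM and a GSSM, and a DVSSM exists. Otherwise none of these sound certificates exists. Fact 2.5 completes the reduction. ∎

We next encode search problems. A *test* is a primitive recursive predicate $\mathrm{Bad}(\zeta,\gamma)$ on finite sequences of equal length that stays true when both are extended. We say that $g\in\mathbb N^{\mathbb N}$ *solves* $z\in\mathbb N^{\mathbb N}$ if $\mathrm{Bad}(z|m,g|m)$ fails for every $m$.

**Proposition 4.3.** From a LOOP program for a test, one can compute a walk program $P$ with the following properties.

1. If some $z$ has no solution, then $P$ has no LexRSM on $S_{\mathrm{int}}$.
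2. If there is a Borel map $z\mapsto g_z$ such that $g_z$ solves $z$ for every $z$, then $P$ has a two-dimensional LexRSM on $S$.

*Proof.* A *refutation* is a pair $(\zeta,\beta)$ of sequences of equal length at least $2$ such that $\beta$ is strictly increasing and $\mathrm{Bad}(\zeta,\gamma)$ holds for all $\gamma\le\beta$ of that length. Code pairs by positive integers.

Let $R$ relate $(\zeta,\beta)$ to $(\zeta',\beta')$ when both are refutations, $\zeta$ is a proper prefix of $\zeta'$, and $\beta$ with its first term deleted is a prefix of $\beta'$. This relation is primitive recursive. Let $P$ be the walk program with body $D_R$.

(1) Fix $z$ without a solution, and let $\xi\in\Omega$. The finite sequences $\gamma$ bounded by $\xi$ that are not bad for $z$ form a finitely branching, prefix-closed set with no infinite branch. By König's lemma this set is finite. So there is a least $\rho(\xi)\ge2$ such that $(z|m,\xi|m)$ is a refutation for $m=\rho(\xi)$. It remains one for every larger $m$.

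Since $\sigma\xi\ge\xi$, we have $\rho(\sigma\xi)\ge\rho(\xi)$. Thus $m(\xi)=\rho(\xi)+\xi(0)$ satisfies $m(\sigma\xi)>m(\xi)$. Let $\nu(\xi)$ be the code of $(z|m(\xi),\xi|m(\xi))$. Then $R(\nu(\xi),\nu(\sigma\xi))$ holds for every $\xi$. Consequently

$$\varphi(\xi)=\big(\nu(\xi),\nu(\sigma\xi),\nu(\sigma^2\xi),\dots\big)$$

is a Borel map into $Z_R$ with $\theta\circ\varphi=\varphi\circ\sigma$. Apply Lemma 3.2.

(2) Let $y=((\zeta_j,\beta_j))_{j\ge0}$ be an $R$-path. Put $z(y)=\bigcup_j\zeta_j$ and $\psi_y(j)=\beta_j(0)$. Then $z(\theta y)=z(y)$ and $\psi_{\theta y}=\sigma\psi_y$.

The definition of $R$ gives $\beta_j(i)=\beta_{j+i}(0)$ for all $i$ below the length of $\beta_j$, by induction on $i$. So $\psi_y$ is strictly increasing and has $\beta_0$ as a prefix.

Let $g=g_{z(y)}$ and define $f_y\in\Omega$ by $f_y(i)=i+g(0)+\dots+g(i)$. Since $g$ solves $z(y)$ and $(\zeta_0,\beta_0)$ is a refutation, some $i$ satisfies $\beta_0(i)<g(i)$. Hence $\psi_y\not\ge f_y$. Both maps are Borel and $f_{\theta y}=f_y$, so Lemma 3.3 applies with $Z=Z_R$. ∎

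### 4.3 The Reduction

For a tree $U$, a node $\tau$ and a countable ordinal $\alpha$, define "$\operatorname{rk}_U(\tau)\ge\alpha$" recursively. It means that $\tau\in U$ and, for each $\alpha'<\alpha$, some child of $\tau$ has rank at least $\alpha'$. Let $\operatorname{rk}U$ be the rank of the root. It is a countable ordinal if $U$ is well-founded, and is $\infty$ otherwise.

A *tree map* is a map between trees that preserves lengths and prefixes. If there is a tree map from $V$ to $U$, then $\operatorname{rk}V\le\operatorname{rk}U$.

**Lemma 4.4.** Let $V$ be a well-founded tree. Let $z\mapsto U_z$ be a Borel family of trees with $\operatorname{rk}U_z\ge\operatorname{rk}V$ for all $z$. Then tree maps $h_z\colon V\to U_z$ can be chosen as a Borel function of $z$.

*Proof.* By induction on $\alpha$, the set $\{z:\operatorname{rk}_{U_z}(\tau)\ge\alpha\}$ is Borel for each $\tau$ and each countable $\alpha$. Send the root to the root. Having defined $h_z(\tau)$ with rank at least $\operatorname{rk}_V(\tau)$, send each child $\tau'$ of $\tau$ to the first child of $h_z(\tau)$ whose rank is at least $\operatorname{rk}_V(\tau')$. Such a child exists because $\operatorname{rk}_V(\tau')<\operatorname{rk}_V(\tau)$. Each choice is Borel in $z$. ∎

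*Proof of Theorem 4.2.* By Fact 2.5 there is $c$ such that, with $V_{e,u}=T(c,e,u)$,

$$e\in E\iff V_{e,u}\text{ is well-founded for some }u.$$

*A family of programs.* Fix a primitive recursive pairing bijection $\pi$ and a primitive recursive enumeration $\tau_0,\tau_1,\dots$ of the finite sequences, without repetitions. Read $g\in\mathbb N^{\mathbb N}$ as a pair $(u,h)$, where $u(i)=g(2i)$ and $h(\tau_i)=\tau_{g(2i+1)}$. For parameters $e$ and $d$, consider the requirement

$$h\text{ restricted to }V_{e,u}\text{ is a tree map into }T(d,\pi(e,d),z).$$

It fails exactly when there are $\tau'\sqsubseteq\tau$ in $V_{e,u}$ such that $h(\tau)$ has the wrong length, $h(\tau')\not\sqsubseteq h(\tau)$, or $h(\tau)$ lies outside the target tree. Each failure is visible in finite prefixes of $z$ and $g$.

Let $\mathrm{Bad}_{e,d}(\zeta,\gamma)$ say that $\zeta$ and $\gamma$ already exhibit such a failure. This is a test, and it is primitive recursive jointly in $e,d,\zeta,\gamma$. The solutions of $z$ are exactly the $g$ that meet the requirement. Let $P(e,d)$ be the program given by Proposition 4.3. It is computable from $e$ and $d$.

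*Diagonalisation.* By $(*)$, the set

$$\{(\pi(e,d),z): z\text{ codes a LexRSM for }P(e,d)\text{ on }S_{\mathrm{int}}\}$$

is $\Pi^1_1$. Let $d^*$ be an index for it in Fact 2.5. Fix $e$, and put $P_e=P(e,d^*)$ and $U_z=T(d^*,\pi(e,d^*),z)$. Then:

- (a) $U_z$ is well-founded if and only if $z$ codes a LexRSM for $P_e$ on $S_{\mathrm{int}}$.
- (b) $z$ has a solution if and only if some $V_{e,u}$ has a tree map into $U_z$.

Let $\alpha=\min_u\operatorname{rk}V_{e,u}$, so that $\alpha=\infty$ exactly when $e\notin E$. We claim that

$$\operatorname{rk}U_z\ge\alpha\quad\text{for every }z.$$

Suppose that $\operatorname{rk}U_z<\alpha$. Then $U_z$ is well-founded, so $P_e$ has a LexRSM on $S_{\mathrm{int}}$ by (a). On the other hand, no $V_{e,u}$ has a tree map into $U_z$, so $z$ has no solution by (b). This contradicts Proposition 4.3(1) and proves the claim.

*The two cases.* If $e\notin E$, the claim says that no $U_z$ is well-founded. By (a), no real codes a LexRSM on $S_{\mathrm{int}}$, so none exists. This proves (3).

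If $e\in E$, fix $u$ with $\operatorname{rk}V_{e,u}=\alpha$. By the claim and Lemma 4.4, there are tree maps $h_z\colon V_{e,u}\to U_z$ that are Borel in $z$. Extend $h_z$ by sending every sequence outside $V_{e,u}$ to the root. The code of $(u,h_z)$ solves $z$ and is Borel in $z$. Proposition 4.3(2) gives (2).

Finally, (1) holds because $P_e$ is a walk program. ∎

**Remark 4.5.** One real variable is necessary. If all variables range over the integers, a certificate is a sequence of reals subject to arithmetical conditions. Existence is then $\Sigma^1_1$, so it cannot be $\Sigma^1_2$-hard.

## 5 Consequences for Characterisation and Synthesis

Corollary 3.5 excludes characterisations that look at one state at a time. Theorem 4.2 also excludes many that look at the whole chain.

**Corollary 5.1.** Even among almost surely terminating affine programs, no $\Pi^1_2$ condition is equivalent to the existence of a LexGSSM, a PMSM or a LexPMSM. No algorithm can enumerate the programs that have such a certificate, even with an oracle for the problems of Proposition 4.1.

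*Proof.* A $\Sigma^1_2$-complete set is not $\Pi^1_2$. A set enumerable from a $\Pi^1_1$ oracle is $\Delta^1_2$. ∎

For example, this rules out any condition of the form "for every real, some arithmetical test succeeds", where the real may code an initial distribution or a sequence of states. It also rules out a complete notion of counter-certificate, given by a real and checked by a $\Pi^1_1$ condition.

We now turn to the second question of the introduction. Applied to termination, the LexPMSM maps of [13, Definition 6.3] have a level function that depends only on the location. One might try to recover completeness by splitting locations along further tests. The next result shows that even hyperarithmetical tests do not suffice, whatever measurable functions are used as components.

**Corollary 5.2.** Let $a\in\mathbb N^{\mathbb N}$ be $\Delta^1_2$, for example computable. There is an affine program that has a two-dimensional LexRSM, but has no LexRSM of any dimension whose level function is hyperarithmetical in $a$.

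Conversely, every program that has a LexRSM has one whose level function is hyperarithmetical in some $\Delta^1_2$ real.

*Proof.* By Lemma 3.1, a real codes a level function of a LexRSM exactly when it codes a map $\lambda$ for which every $G_l(s)$ is finite. As in $(*)$, this condition is $\Pi^1_1$.

Take $E$ to be $\Sigma^1_2$-complete. Let $E'\subseteq E$ be the set of $e$ for which $P_e$ has a level function with a code computable from $a$. Quantifying over such codes needs only a number quantifier, so $E'$ is $\Pi^1_1$ relative to $a$. Since $a$ is $\Delta^1_2$, the set $E'$ is $\Pi^1_2$, and therefore $E'\ne E$. Any $P_e$ with $e\in E\setminus E'$ has the required properties.

The converse follows from the basis theorem that every non-empty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member [17, Section 4E]. ∎

The situation for GSSMs is different. Whenever one exists, $s\mapsto\mathbb E_s[\mathrm{step}]$ is an arithmetically definable one.

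## 6 Related Work

**Supermartingale certificates.** LexRSMs were introduced by Agrawal, Chatterjee and Novotný [3], and Streett supermartingales by Abate, Giacobbe and Roy [2]. Kura and Unno [13] showed that LexGSSMs are incomplete, using the symmetric random walk. Our Lemma 3.2 reduces to this obstruction after a Ramsey argument.

Abate, Giacobbe, Ichtchenko and Roy [1] later gave different scalar-valued rules that are complete on countable state spaces. Takisaka, Qing and Zhang [19] decomposed lexicographic certificates into one-dimensional ones and relaxed non-negativity. Our results concern the non-negative certificates of [13].

**Hardness of probabilistic termination.** Kaminski and Katoen [10] classified termination problems for discrete probabilistic programs in the arithmetical hierarchy. Majumdar and Sathiyanarayana [14] proved that positive almost-sure termination with nondeterminism is $\Pi^1_1$-complete. These results concern the property being verified, whereas Theorem 4.2 concerns the applicability of a proof rule. The $\Pi^1_1$-hardness in Proposition 4.1 is the familiar encoding of tree branches by real inputs.

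**Borel combinatorics.** Our main tools come from this field. Kechris, Solecki and Todorčević [11] used the Galvin–Prikry theorem to show that the shift graph has no finite Borel colouring. Di Prisco and Todorčević observed that its non-dominating subsets do have one (see [18]). Todorčević and Vidnyánszky [18] proved that finite Borel colourability of closed subgraphs of the shift is $\boldsymbol\Sigma^1_2$-complete, under Borel reductions. Frisch, Shinko and Vidnyánszky [6] extended the method to general homomorphism problems.

Grebík and Higgins [8] applied it to sets that every forward orbit visits, with gaps above a fixed constant. Steps 1 and 2 of Lemma 3.3 are a variant of their construction, with exponentially growing gaps. The overlapping finite sequences in Proposition 4.3 are a device from better-quasi-order theory [15]. The diagonal argument with maps between trees appears, for Borel families of instances, in the recent note [4]. We claim no novelty for that scheme.

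What we add is the connection with supermartingales. Lemmas 3.2 and 3.3 convert the combinatorial alternative into a gap between dimension two and every finite dimension. Sections 4.2 and 4.3 realise this gap by a computable reduction to finite affine programs. We use the standard terminology of Borel sets as in [12] and of recursion theory as in [9].

## 7 Conclusions and Future Work

For real-valued programs, the exact characterisations of GSSMs and DVSSMs do not extend to the lexicographic certificates between them. Existence of a Borel lexicographic certificate is not determined state by state, and deciding it is strictly harder than deciding the property it proves.

Our results have three limits. They require Borel certificates, they require a real variable, and they concern the program as given. Instrumentation can change the answer: adding a round counter to a walk program allows one to mark the rounds numbered by powers of four.

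We leave open whether Theorem 4.2 holds for a fixed, small number of variables. We also leave open which Borel ranks lexicographic certificates may require.
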